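# Index Distribution of Gaussian Random Matrices with an Arbitrary Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the distribution of the number of negative eigenvalues (the index) of $A+W$. Here $W$ belongs to the Gaussian Orthogonal Ensemble, with any variance, and $A$ is any deterministic real symmetric matrix. The answer involves two explicit numbers, a centre $\mu$ and an effective size $n$. For $n\ge1$ we express the characteristic function of the index through the Barnes function, with an additive error $Cn^{-c}$. The constants depend neither on $A$, nor on the variance, nor on the dimension. This gives the mean and the variance, including their constant terms, and a local Gaussian law whose error has exact order $(\log n)^{-5/2}$. The index is asymptotically normal if and only if $n\to\infty$. For a scalar shift we obtain a sharp form of the replica result of Cavagna, Garrahan and Giardina.

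## I. Introduction

Random matrices are the standard models for the Hessian of a disordered energy landscape. The index of the Hessian counts the unstable directions at a configuration. To leading order its mean follows from the density of states. Its distribution is more delicate, because the index is an integer whose value can depend on the position of a single eigenvalue.

Cavagna, Garrahan and Giardina [1] studied an $N\times N$ matrix of the Gaussian Orthogonal Ensemble (GOE), shifted by a multiple of the identity. Using fermionic replicas, they found a Gaussian index distribution with variance $\pi^{-2}\log N$ to leading order, as long as the origin lies inside the spectrum. This logarithm is related to the number variance of Dyson and Mehta [2].

Much has been proved since. The central limit theorem of Costin and Lebowitz [3] was extended to the index of the unitary ensemble (GUE) by Gustavsson [4] and to the GOE by O'Rourke [5]. Gaussian fluctuations are now known for Wigner and Wigner-type matrices [6–9] and for $\beta$-ensembles [10]. Large deviations were computed by Coulomb gas methods in [11].

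Finer results are available for exactly solvable ensembles. Its and Krasovsky [12] found the asymptotics of the generating function of the GUE index. Forrester and Lebowitz [13] proved local limit theorems for determinantal processes. The constant terms of the counting cumulants for general $\beta$ were predicted in [14], and were recently established for the circular ensembles by Chhaibi, Méliot, Najnudel and Nikeghbali [15]. Nikeghbali [16] showed that the index of a $\beta$-ensemble is a sum of independent Bernoulli variables, which turns a central limit theorem into a local one. He also obtained precise counting asymptotics for the Airy and sine processes.

These finer results do not apply when the deterministic part $A$ of a real Hessian is not scalar, as happens when the local stiffness varies from site to site. For such deformed ensembles, mesoscopic central limit theorems [17–19] and fixed energy universality [20] are known under regularity assumptions on the spectrum. Local laws for general deformations are studied in [21]. In the unitary case with equally spaced levels, Johansson [22] computed the number variance. We know of no earlier result that gives the point probabilities of the index, or the constant term of its variance, for a general $A$.

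In this paper we obtain both, for GOE noise and with no assumption on $A$. Theorem 5 shows that the law of the index is a universal function of a centre $\mu$ and an effective size $n$, up to an additive error $O(n^{-c})$ when $n\ge1$. Both numbers come from one scalar saddle point. The size $n$ may be much smaller than $N$. One formula therefore covers the bulk, the approach to an edge or a cusp, and weak noise that mixes only a few of the levels.

The proof uses Dyson Brownian motion and borrows several ideas.

* We follow resolvents along characteristics, as Huang and Landon do [18]. See [23] for a recent application to counting statistics.
* We describe one eigenvalue by a reference eigenvalue plus a mesoscopic linear statistic. This is the homogenization method of Bourgade, Erdős, Yau and Yin [24], developed in [20] and applied to single eigenvalues in [7–9].
* The weighted sums in Appendix B are versions of an observable of Bourgade [25].
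* We identify the universal law through the Forrester–Rains relation [26], already used for the index in [5], and through [12].

The main difficulty is to reach the scale of one eigenvalue with errors that involve neither $N$ nor the distant spectrum. We do so by deleting distant levels one at a time and applying a weighted Poincaré inequality to those that remain.

Section II treats a smoothed index and fixes the notation. Section III states and proves the main theorem. Section IV applies it to Hessians of disordered systems, and Section V concludes. Two appendices contain the technical proofs.

## II. A Preliminary Calculation

Throughout, $\mathbb H$ is the open upper half-plane, logarithms are principal, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. The constants $C,c>0$ and those in $O(\cdot)$ are absolute, while $C_p$ depends only on $p$.

Let $A$ be a real symmetric $N\times N$ matrix. Let $W_s$ be the symmetric matrix Brownian motion whose entries on and above the diagonal are independent with variance $s(1+\delta_{ij})$. We write $K$ for the index of $H_t$, where
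$$H_s=A+W_s .$$
The ensemble of [1] is $A=-E$, $t=1/N$. The eigenvalues $\lambda_1\le\dots\le\lambda_N$ of $H_s$ are distinct for $s>0$ and satisfy
$$d\lambda_i=\sqrt2\,dB_i+\sum_{j\ne i}\frac{ds}{\lambda_i-\lambda_j}, \tag{1}$$
with independent Brownian motions $B_i$. From distinct initial points this system has a unique strong solution, which has no collisions [27, §4.3.1].

For $z\in\mathbb H$ put
$$g_s(z)=\operatorname{Tr}(H_s-z)^{-1},\qquad K_s(z)=-\frac1\pi\operatorname{Im}\operatorname{Tr}\log(H_s-z).$$
For real $x$, let $K_s(x)$ be the number of eigenvalues below $x$. Thus $K=K_t(0)$.

Set $Z_s(w)=w-sg_0(w)$. We use the following facts on free convolution with a semicircle law [28].

* For $z\in\mathbb H$ the equation $Z_s(w)=z$ has exactly one solution $w=\omega_s(z)$ in $\mathbb H$. The function $\omega_s$ is analytic and extends continuously to $\mathbb R$.
* The function $m_s(z)=g_0(\omega_s(z))=(\omega_s(z)-z)/s$ equals $\int(u-z)^{-1}\rho_s(du)$. Here $\rho_s$ has mass $N$, compact support, and density $\operatorname{Im}\omega_s(x)/\pi s$.

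By the open mapping theorem, a solution in $\mathbb H$ of $Z_s(w)=x$ with $x$ real must be $\omega_s(x)$.

With $w=\omega_s(z)$ we have
$$\int\log(u-z)\,\rho_s(du)=\operatorname{Tr}\log(A-w)+\frac{(w-z)^2}{2s}. \tag{2}$$
Indeed, both sides have derivative $-m_s(z)$, and their difference vanishes at $i\infty$. The equation $Z_s(w)=z$ says that $w$ is a saddle point of the right side. Let $\bar K_s(z)$ be $-1/\pi$ times the imaginary part of (2). Its boundary value is $\bar K_s(x)=\rho_s((-\infty,x))$.

For $w\in\mathbb H$ and $\Gamma=\operatorname{Im}w$, direct computation gives
$$\frac{\operatorname{Im}Z_s(w)}{\Gamma}=1-s\operatorname{Tr}|A-w|^{-2},\qquad
\operatorname{Re}Z_s'(w)=\frac{\operatorname{Im}Z_s(w)}{\Gamma}+2s\Gamma^2\operatorname{Tr}|A-w|^{-4}. \tag{3}$$
Hence $\operatorname{Im}Z_s(w)\ge0$ implies $\operatorname{Re}Z_s'(w)>0$ and $|1-Z_s'(w)|\le1$. We define the *effective size* at a real point $x$ by
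$$n_s(x)=\frac4s\,\big(\operatorname{Im}\omega_s(x)\big)^2\,\big|Z_s'(\omega_s(x))\big|\ \le\ \frac8s\big(\operatorname{Im}\omega_s(x)\big)^2, \tag{4}$$
with $n_s(x)=0$ when $\omega_s(x)$ is real.

The saddle point is stable under small changes of $z$.

**Lemma 1.** *Let $w\in\mathbb H$ satisfy $\operatorname{Im}Z_s(w)\ge0$, and put $\Gamma=\operatorname{Im}w$ and $S_0=Z_s'(w)$. Suppose that $\operatorname{Im}z\ge0$ and that $r=|z-Z_s(w)|/(\Gamma|S_0|)\le c$. Then*
$$|\omega_s(z)-w|\le2r\Gamma,\qquad |Z_s'(\omega_s(z))-S_0|\le Cr|S_0| .$$

*Proof.* Let $G=(A-w)^{-1}$ and $\varepsilon=1-s\operatorname{Tr}|G|^2$. Since $G-\bar G=2i\Gamma|G|^2$, we have $S_0-\varepsilon=-2i\Gamma s\operatorname{Tr}G|G|^2$. By (3), $0\le\varepsilon\le\operatorname{Re}S_0$, and therefore
$$s\big|\operatorname{Tr}G|G|^2\big|\le\frac{|S_0|}{2\Gamma},\qquad s\operatorname{Tr}|G|^4\le\frac{|S_0|}{2\Gamma^2}.$$
Now $G^3=G|G|^2+2i\Gamma G^2|G|^2$ and $\|G\|\le1/\Gamma$. It follows that $s|\operatorname{Tr}G^k|\le2|S_0|\Gamma^{2-k}$ for all $k\ge3$. Summing the Taylor series gives
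$$|Z_s'(w+u)-S_0|\le C|S_0||u|/\Gamma\qquad(|u|\le\Gamma/2).$$
By Rouché's theorem, $Z_s(w+u)=z$ has a solution with $|u|\le2r\Gamma$. The point $w+u$ lies in $\mathbb H$, so it is $\omega_s(z)$. ∎

We also need a local law without logarithmic factors, of the kind proved for $\beta$-ensembles in [10]. Since the constants must be absolute, we give a proof in Appendix A.

**Proposition 2.** *For all $N$, $A$, $s>0$, $z\in\mathbb H$ and $1\le p<\infty$,*
$$\|g_s(z)-m_s(z)\|_p\le C_p/\operatorname{Im}z .$$

By Cauchy's formula it follows that $\|g_s'(z)-m_s'(z)\|_p\le C_p/(\operatorname{Im}z)^2$. We can now compute the smoothed index.

**Proposition 3.** *Let $z\in\mathbb H$, $\eta=\operatorname{Im}z$, $w=\omega_s(z)$, $\Gamma=\operatorname{Im}w$ and $S_0=Z_s'(w)$. There is a continuous real martingale $\mathcal M$ with $\mathcal M_0=0$ such that*
$$\Big\|K_s(z)-\bar K_s(z)+\frac{\arg S_0}{2\pi}-\mathcal M_s\Big\|_p+\Big\|\langle\mathcal M\rangle_s-\frac1{\pi^2}\log\frac{\Gamma|S_0|}{\eta}\Big\|_p\le\frac{C_p\,s}{\eta\Gamma}.$$

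*Proof.* Put $m=m_s(z)$ and $z_r=z+(s-r)m=Z_r(w)$ for $0\le r\le s$. Then $m_r(z_r)=m$ and $m_r'(z_r)=g_0'(w)/(1-rg_0'(w))$. Consequently
$$\int_0^sm_r'(z_r)\,dr=-\log S_0,\qquad\int_0^s\frac{\operatorname{Im}m}{\operatorname{Im}z_r}\,dr=\log\frac\Gamma\eta,\qquad\int_0^s\frac{dr}{(\operatorname{Im}z_r)^2}=\frac s{\eta\Gamma}.$$
Write $g=g_r(z_r)$ and $g'=g_r'(z_r)$. Itô's formula and (1) give
$$d\operatorname{Tr}\log(H_r-z_r)=\sqrt2\sum_i\frac{dB_i}{\lambda_i-z_r}+\frac12\big[m^2-(g-m)^2-g'\big]dr .$$
Let $\mathcal M$ be $-1/\pi$ times the imaginary part of the stochastic integral. Then
$$\pi^2\,d\langle\mathcal M\rangle_r=\Big(\frac{\operatorname{Im}g}{\operatorname{Im}z_r}-\operatorname{Re}g'\Big)dr .$$
In both formulas, replace $g$ by $m$ and $g'$ by $m_r'(z_r)$. By Proposition 2 this changes the integrands by at most $C_p/(\operatorname{Im}z_r)^2$ in $L^p$. Integrating and using (2) completes the proof. ∎

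To approach the real axis we use, for $f$ analytic near $z=x+i\eta$,
$$\mathcal Pf(z)=-\frac1\pi\operatorname{Im}\big[f(z)-i\eta f'(z)\big].$$
This operation annihilates real affine functions. For $\Lambda(z)=\operatorname{Tr}\log(H_s-z)$ it gives
$$\mathcal P\Lambda(z)=K_s(z)-\frac\eta\pi\operatorname{Re}g_s(z)=\sum_iq\Big(\frac{\lambda_i-x}\eta\Big),\qquad q(u)=\frac12-\frac1\pi\Big(\arctan u+\frac u{1+u^2}\Big).$$
The function $q$ decreases from $1$ to $0$, and $|q(u)-\mathbf 1_{u<0}|\le C(1+u^2)^{-3/2}$. Hence
$$|\mathcal P\Lambda(z)-K_s(x)|\le C\eta\operatorname{Im}g_s(z), \tag{5}$$
and for every $\varepsilon>0$,
$$K_s(x-\varepsilon)-\frac{C\eta^2}\varepsilon\operatorname{Im}g_s(z)\ \le\ \mathcal P\Lambda(z)\ \le\ K_s(x+\varepsilon)+\frac{C\eta^2}\varepsilon\operatorname{Im}g_s(z). \tag{6}$$

**Corollary 4.** *For real $x$,* $\ \|K_s(x)-\bar K_s(x)\|_p\le C_p\sqrt{\log(2+n_s(x))}$.

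*Proof.* By continuity we can choose $z=x+i\eta$ so that $\eta\Gamma=s$, in the notation of Proposition 3. Then $\eta\operatorname{Im}m_s(z)\le1$. By (5), its analogue for $\rho_s$, and Proposition 2, the variables $K_s(x)-\bar K_s(x)$ and $K_s(z)-\bar K_s(z)$ differ by at most $C_p$ in $L^p$.

Let $r=\eta/(\Gamma|S_0|)$, so that $1/r=\Gamma^2|S_0|/s$. If $r$ is below a small absolute constant, Lemma 1 applied at the point $x$ gives $n_s(x)\ge1/r$. In all cases, therefore, $1/r\le C+n_s(x)$. Proposition 3 and the Burkholder–Davis–Gundy inequality finish the proof. ∎

## III. The Index Distribution

The saddle point equation at the origin is
$$\omega=t\operatorname{Tr}(A-\omega)^{-1}. \tag{7}$$
It has at most one solution in $\mathbb H$. If there is none, set $n=0$. Otherwise let $\omega$ be that solution, and define
$$S=1-t\operatorname{Tr}(A-\omega)^{-2},\qquad n=\frac{4(\operatorname{Im}\omega)^2|S|}{t}, \tag{8}$$
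$$\mu=-\frac1\pi\operatorname{Im}\Big[\operatorname{Tr}\log(A-\omega)+\frac{\omega^2}{2t}+\frac12\log S\Big]. \tag{9}$$
Thus $n=n_t(0)$ and $|\mu-\bar K_t(0)|\le1/4$. For $n\ge1$ and $|\theta|\le\pi$ put
$$\sigma^2=\frac{\log n+1+\gamma}{\pi^2}-\frac18,\qquad
\Psi(\theta)=\left[\frac{\mathsf G(1+\theta/\pi)\,\mathsf G(1-\theta/\pi)}{\cos(\theta/2)}\right]^{1/2}.$$
Here $\gamma$ is Euler's constant and $\mathsf G$ is the Barnes function. We have $\sigma^2>0$. Since $\mathsf G$ has a simple zero at $0$, the function $\Psi$ extends continuously to $\theta=\pm\pi$.

**Theorem 5.** *Let $K$ be the index of $A+W_t$. There are absolute constants $C,c>0$ such that the following hold for every $N$, every real symmetric $A$ and every $t>0$ with $n\ge1$.*

*(a) For all $|\theta|\le\pi$,*
$$\Big|\mathbb E\,e^{i\theta(K-\mu)}-n^{-\theta^2/2\pi^2}\,\Psi(\theta)\Big|\le Cn^{-c}.$$

*(b)* $\ |\mathbb EK-\mu|+|\operatorname{Var}K-\sigma^2|\le Cn^{-c}$.

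*(c) We have*
$$\sup_{k\in\mathbb Z}\Big|\mathbb P(K=k)-\frac{e^{-(k-\mu)^2/2\sigma^2}}{\sqrt{2\pi\sigma^2}}\Big|\le\frac C{\sigma^5}.$$
*For $n\ge C$ this supremum is at least $c\sigma^{-5}$.*

*Moreover, along any sequence of triples $(N,A,t)$, the variable $(K-\mathbb EK)/\sqrt{\operatorname{Var}K}$ converges in law to a standard Gaussian if and only if $n\to\infty$.*

By Fourier inversion, (a) determines every probability $\mathbb P(K=k)$ up to an error that is exponentially small in $\sigma^2$.

For the proof we split the noise into two parts. The first, of variance $t-L$, produces a Gaussian displacement of the levels near the origin. The second, of variance $L$, produces a universal microscopic fluctuation. We begin by describing the second part.

Let $D$ be a large integer and put
$$L=D^{120},\qquad R=L^3 .$$
Let $I\supset\{-R,\dots,R\}$ be a finite interval of integers. We call a strictly increasing family $\alpha=(\alpha_j)_{j\in I}$ *regular* if
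$$|\alpha_j-j|\le D\quad(|j|\le R),\qquad\sum_{|j|>R}\alpha_j^{-2}\le20/R .$$
For such a family define
$$\Phi=\sum_{|j|>R}\frac1{\alpha_j},\qquad Q=\sum_{|j|\le R}\frac{L\,(\alpha_j-j)}{j^2+\pi^2L^2}.$$
Regularity implies
$$\sum_{j\in I}\frac1{\alpha_j-w}=i\pi+\Phi+O(D/L)\qquad\text{for }|w-i\pi L|\le2L. \tag{10}$$
Indeed, the terms with $|j|>R$ sum to $\Phi+O(L/R)$. In the other terms, replacing $\alpha_j$ by $j$ costs $O(D/L)$. Comparison with an integral then gives $i\pi+O(1/L+L/R)$.

Let $\xi$ be the middle eigenvalue of $\operatorname{diag}(-R,\dots,R)+W_L$. Its law is symmetric and depends only on $D$.

**Proposition 6.** *Let $D\ge C$ and let $\alpha$ be regular. Label the eigenvalues of $\operatorname{diag}(\alpha)+W_L$ in increasing order by $I$, and let $\lambda_0$ be the one with label $0$. For $|x|\le L/2$,*
$$\mathbb P\Big(\xi+Q<x-\frac4D\Big)-\frac CD\ \le\ \mathbb P(\lambda_0+L\Phi<x)\ \le\ \mathbb P\Big(\xi+Q<x+\frac4D\Big)+\frac CD .$$

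The proof is in Appendix B. Note that neither $|I|$ nor $\Phi$ is assumed to be bounded.

*Proof of Theorem 5.* For bounded $n\ge1$, the upper bounds follow from Corollary 4 by enlarging $C$. So let $n$ be large, and let $D$ be any integer with
$$D^{1000}\le n\le D^{1001}. \tag{11}$$

**Step 1: the density at time $s=t-L$.** The scaling $(A,t)\mapsto(aA,a^2t)$, $a>0$, preserves $n$, $\mu$ and the law of $K$. We use it to arrange that $\operatorname{Im}\omega=\pi t$, and we write
$$b=\omega/t=b_1+i\pi .$$
Then $n=4\pi^2t|S|\le8\pi^2t$, so $s=t-L\ge t/2$. Also
$$Z_s(\omega)=Lb,\qquad m_s(Lb)=b,\qquad Z_s'(\omega)=S+\frac Lt(1-S)=S\,\big(1+O(L/n)\big).$$
Apply Lemma 1 with $w=\omega$. For $\operatorname{Im}z\ge0$ and $|z-Lb|\le3R$ it gives
$$m_s(z)=b+O(R/n), \tag{12}$$
and it gives $n_s(x)\le Cn$ for real $x$ in this range.

By (2) and (9), and since $\operatorname{Im}b^2=2\pi b_1$,
$$\bar K_s(Lb)=\mu+Lb_1+\frac{\arg S}{2\pi}. \tag{13}$$
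Integrate (12) from $Lb$ to $Lb_1+u$. As $R^2\le n$, we obtain
$$\bar K_s(Lb_1+u)=\mu+u+O(1)\qquad(u\in[-2R,2R]). \tag{14}$$

Now define
$$\Theta=K_s(Lb)-Lb_1,\qquad v=\frac1{\pi^2}\log\frac n{4\pi^2L}.$$
Proposition 3 and (13) give $\|\Theta-\mu-\mathcal M_s\|_2+\|\langle\mathcal M\rangle_s-v\|_2\le C/L$. On an enlarged probability space write $\mathcal M_s=B(\langle\mathcal M\rangle_s)$, with $B$ the Dambis–Dubins–Schwarz Brownian motion. Then $\mathbb E|\mathcal M_s-B(v)|^2=\mathbb E|\langle\mathcal M\rangle_s-v|$. Thus there is a standard Gaussian variable $\mathcal Z$ with
$$\|\Theta-\mu-\sqrt v\,\mathcal Z\|_2\le CL^{-1/2}. \tag{15}$$

**Step 2: regularity at time $s$.** Fix an integer $k$ with $|k-\mu|\le\sqrt D+1$, and put $\alpha_j=\lambda_{k+j}(s)-Lb_1$. We claim that, outside an event of probability $C/D$, the family $\alpha$ is regular and
$$|g_s(Lb)-b|\le D/L. \tag{16}$$

Use (14), Corollary 4 with $p=400$, and a union bound. Outside an event of probability $CR(\sqrt{\log n}/D)^{400}\le C/D$, we have
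$$|K_s(Lb_1+u)-\mu-u|\le D/4\qquad\text{for all integers }|u|\le2R.$$
Taking $u=j\pm D$ shows that $1\le k+j\le N$ and $|\alpha_j-j|\le D$ for $|j|\le R$.

On this event $|\alpha_j|\ge R/2$ for $|j|>R$. Therefore
$$\sum_{|j|>R}\alpha_j^{-2}\le\sum_j\frac5{\alpha_j^2+R^2}=\frac5R\operatorname{Im}g_s(Lb_1+iR).$$
By (12) and Proposition 2, the last imaginary part is at most $4$ outside an event of probability $C/R$. Finally, (16) follows from Proposition 2 and Markov's inequality. This proves the claim.

**Step 3: the distribution function.** We work on the event of Step 2 and put $x=L(\Phi-b_1)$. By (10) at $w=i\pi L$ and (16), we have $|x|\le CD$.

We next express $x-Q$ through $\Theta$. Consider
$$K_s(Lb)=\sum_j\Big(\frac12-\frac1\pi\arctan\frac{\alpha_j}{\pi L}\Big).$$
There are $k-R-1$ labels $j<-R$. The terms with $|j|>R$ therefore contribute $k-R-1+L\Phi+O(L^3/R^2)$. Expanding the other terms around $\alpha_j=j$ gives $R+\frac12-Q+O(D^2/L)$. Hence
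$$x-Q=\Theta-k+\tfrac12+O(D^2/L). \tag{17}$$

Given $H_s$, orthogonal invariance shows that the spectrum of $H_t-Lb_1$ has the law of the spectrum of $\operatorname{diag}(\alpha)+W_L$. The event $K\ge k$ is the event $\lambda_k(t)<0$. In the notation of Proposition 6 it reads $\lambda_0+L\Phi<x$.

We apply that proposition, then (17) and (15). The density of $\sqrt v\mathcal Z$ is at most $1$, so shifts of size $C/D$ cost $C/D$. With $\xi$ independent of $\mathcal Z$, the result is
$$\mathbb P(K\ge k)=\mathbb P(\tilde K\ge k)+O(1/D),\qquad\tilde K=\big\lfloor\mu+\sqrt v\,\mathcal Z-\xi+\tfrac12\big\rfloor .$$
Take differences and sum over $|k-\mu|\le\sqrt D$. By Corollary 4, $K$ lies outside this range with probability at most $C(\log n)/D$. So the laws of $K$ and $\tilde K$ are within $CD^{-1/2}$ in total variation.

**Step 4: the characteristic function.** Let $U$ be uniform on $[-\frac12,\frac12]$ and independent of the other variables. Then $\mathbb P(\tilde K=k)$ is the value at $k$ of the density of $\mu+\sqrt v\mathcal Z-\xi+U$. This density is a Schwartz function. By Poisson summation, $\mathbb Ee^{i\theta\tilde K}$ is the sum of its Fourier transform over the points $\theta+2\pi j$, $j\in\mathbb Z$.

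For $|\theta|\le\pi$, the terms with $j\ne0$ total $O(e^{-\pi^2v/2})=O(\sqrt{L/n})$. We conclude that
$$\mathbb E\,e^{i\theta(K-\mu)}=\psi(\theta)+O(D^{-1/2}),\qquad\psi(\theta)=e^{-v\theta^2/2}\,\mathbb E\,e^{i\theta(U-\xi)}. \tag{18}$$
The function $\psi$ is real, even and continuous. It depends only on $n$ and $D$, so it suffices to find it in one example.

**Step 5: identification of $\psi$.** For $A=0$ in dimension $M$, we have $\omega=i\sqrt{tM}$ and $S=2$. The effective size is $8M$ and the centre is $M/2$.

Take $M=\lfloor n/8\rfloor$, and choose $D$ so that (11) holds for both $8M$ and $8(M+1)$. Then (18) applies to the GOE in dimensions $M$ and $M+1$. We may keep the same $\psi$, because $v$ changes only by $O(1/n)$. We now use two published results.

* *Forrester and Rains* [26]. Superimpose the spectra of two independent GOE matrices of dimensions $M$ and $M+1$, with the same entry variances. The even-numbered points are distributed as the spectrum of an $M\times M$ GUE matrix.
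* *Its and Krasovsky* [12, Theorem 1.1, and §2 for uniformity]. The index $K^{\mathrm U}$ of that GUE matrix satisfies, uniformly for $\beta$ in compact subsets of $(-\frac14,\frac14)$,
$$\mathbb E\,e^{2\pi i\beta(K^{\mathrm U}-M/2)}=\mathsf G(1+\beta)\mathsf G(1-\beta)\,(8M)^{-\beta^2}\big(1+O(M^{4|\beta|-1}\log M)\big).$$

Let $T$ be the sum of the two GOE indices. By the first result, $K^{\mathrm U}$ has the law of $\lfloor T/2\rfloor$. Moreover
$$e^{2i\theta(\lfloor T/2\rfloor-M/2)}=e^{i\theta(T-M-1/2)}\Big(\cos\frac\theta2+i(-1)^T\sin\frac\theta2\Big).$$
Take expectations for $0\le\theta\le\frac12$. By (18) and independence, the first term gives $\cos(\theta/2)\psi(\theta)^2+O(D^{-1/2})$. The second is at most $|\mathbb Ee^{i(\theta-\pi)T}|$ in modulus, which is $O(D^{-1/2})$ by (18) at $\theta-\pi$.

Put $\psi_*(\theta)=n^{-\theta^2/2\pi^2}\Psi(\theta)$. The second result, with $\beta=\theta/\pi$, now yields
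$$|\psi(\theta)^2-\psi_*(\theta)^2|\le\delta:=CD^{-1/2}\qquad(0\le\theta\le\tfrac12).$$

It remains to take the square root. For large $n$ the function $\psi_*$ is positive and decreasing on $[0,\frac12]$, because $\log\Psi$ is smooth and even. On the initial interval where $\psi_*^2>2\delta$, the function $\psi$ cannot vanish. As $\psi(0)=1$, it is positive there, and $|\psi-\psi_*|\le\sqrt\delta$. On the rest of $[0,\frac12]$ both functions are $O(\sqrt\delta)$. The same holds on $[\frac12,\pi]$, because of their Gaussian factors. Together with (18) and (11), this proves (a).

**Step 6: the remaining statements.** The expansion
$$\log[\mathsf G(1+u)\mathsf G(1-u)]=-(1+\gamma)u^2-\tfrac12\zeta(3)u^4+O(u^6)$$
gives, on $[-\pi,\pi]$,
$$\psi_*(\theta)=e^{-\sigma^2\theta^2/2}\Big(1+\frac{\kappa\,\theta^4}{24}+O(\theta^6)\Big),\qquad\kappa=\frac1{16}-\frac{6\zeta(3)}{\pi^4}\ne0. \tag{19}$$

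Let $f(\theta)=\mathbb Ee^{i\theta(K-\mu)}-\psi_*(\theta)$. On $[-1,1]$ we have $|f|\le Cn^{-c}$ by (a), and $|f'''|\le C(\log n)^3$ by Corollary 4. Central differences with step $n^{-c/3}$ give
$$|f'(0)|+|f''(0)|\le Cn^{-c/3}(\log n)^3 .$$
This proves (b), with a smaller $c$.

For (c), insert (a) and (19) into the inversion formula
$$\mathbb P(K=k)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-i\theta(k-\mu)}\,\mathbb Ee^{i\theta(K-\mu)}\,d\theta .$$
The correction to the Gaussian is $O(\sigma^{-5})$, uniformly in $k$. At the integer nearest to $\mu$ it equals $\kappa/(8\sqrt{2\pi}\,\sigma^5)+O(\sigma^{-7})$, which gives the lower bound.

Finally, if $n\to\infty$, asymptotic normality follows from (a), (b) and (19). If $n$ is bounded along a subsequence, then so is $\operatorname{Var}K$, by Corollary 4. The integer variable $K$ then has an atom whose mass is bounded below. This excludes a Gaussian limit. ∎

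## IV. An Application to Disordered Systems

Consider soft spins $x_i\in\mathbb R$ with on-site potentials and mean-field Gaussian couplings,
$$\mathcal H(x)=\sum_iV_i(x_i)+\frac12\sum_{i,j}J_{ij}x_ix_j,\qquad J=W_t .$$
The Hessian is $A+J$ with $A=\operatorname{diag}(V_i''(x_i))$. Theorem 5 applies at every configuration chosen independently of $J$. If the configuration or the potentials are random and independent of $J$, it applies conditionally on them, with the same constants. We evaluate it in three cases.

**Uniform stiffness.** Let $A=-E$ and $t=1/N$, as in [1]. For $|E|<2$ write $E=-2\cos\phi$ with $0<\phi<\pi$. Then $\omega=e^{i\phi}$ and $S=1-e^{2i\phi}$, so
$$n=N(4-E^2)^{3/2},\qquad\mu=\frac N{2\pi}\int_{-2}^E\sqrt{4-u^2}\,du-\frac1{2\pi}\arcsin\frac E2 .$$
This centre agrees with the replica result of [1], including its term of order one. For $n\ge1$ the variance is
$$\operatorname{Var}K=\frac{\log\big[N(4-E^2)^{3/2}\big]+1+\gamma}{\pi^2}-\frac18+O(n^{-c}).$$
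In [1] the logarithm contains the square of the density of states and a cutoff in the bulk, and the cube of the density near the thresholds. The formula above shows that the cube is correct throughout, and it fixes the constant. The Gaussian regime is exactly $(2-|E|)N^{2/3}\to\infty$.

**Stable and unstable sites.** Let $N$ be even and $t=1/N$. Give half of the sites the stiffness $a\ge0$ and the other half $-a$. Equation (7) becomes $\omega=\omega/(a^2-\omega^2)$. For $a<1$ we find
$$\omega=i\sqrt{1-a^2},\qquad S=2(1-a^2),\qquad n=8N(1-a^2)^2,\qquad\mu=N/2 .$$
For $a\ge1$ we have $n=0$. At $a=1$ the density of states has a cusp at the origin, and beyond it a gap opens. By symmetry the mean index is $N/2$ for every $a$, so it does not detect this transition. The fluctuations do: they are asymptotically Gaussian exactly when $(1-a)\sqrt N\to\infty$.

**Widely spread stiffness.** Let $A=\operatorname{diag}(j-E)_{|j|\le M}$, with $E$ and a large $t$ fixed, and let $M\to\infty$. Then $g_0(w)\to-\pi\cot\pi(w+E)$ locally uniformly in $\mathbb H$. Near $w=i\pi t$ this limit equals $i\pi+O(e^{-ct})$. By Rouché's theorem and Cauchy's estimate, $n=4\pi^2t\,(1+O(e^{-ct}))$ for all sufficiently large $M$. For these $M$,
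$$\operatorname{Var}K=\frac{\log(4\pi^2t)+1+\gamma}{\pi^2}-\frac18+O(t^{-c}).$$
Here the variance does not grow with the size of the system. This is a real symmetric counterpart of the saturation found in [22].

It was argued in [1] that indices within a bounded distance of the typical value are asymptotically equally likely. Theorem 5(c) proves this for every sequence of ensembles $A+W_t$ with $n\to\infty$. More precisely, $\mathbb P(K=k)/\mathbb P(K=k')\to1$ whenever $k-\mu$ and $k'-\mu$ are $o(\sqrt{\log n})$.

## V. Conclusions

For GOE noise and any deterministic shift, the index distribution is governed by the scalar equation (7). Up to the error in Theorem 5, the spectrum of $A$ and the dimension enter only through $\mu$ and $n$.

The result has three limits. The noise must be Gaussian. The errors are additive, with a small exponent $c$ that we have not optimized, so the theorem does not describe large deviations. Finally, counting the stationary points of a landscape by the Kac–Rice formula weights the Hessian by the modulus of its determinant. We have treated the unweighted ensemble, as in [1].

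## Appendix A

We prove Proposition 2, and call the final time $t$. Notation introduced here is local to this appendix.

**The case $\operatorname{Im}z\cdot\operatorname{Im}m_t(z)\ge1$.** After a translation and a scaling we may assume $z=i$. For $0\le s\le t$ put $\tau=t-s$, and let $X_s\in\mathbb H$ be the solution of
$$X=\operatorname{Tr}(H_s-i-\tau X)^{-1}.$$
It exists and is unique by the facts quoted in Section II, applied with $H_s$ in place of $A$. We have $X_0=m_t(i)$ and $X_t=g_t(i)$. Write
$$y=\operatorname{Im}X,\qquad\Gamma=1+\tau y,\qquad G_j=\frac1{\lambda_j-i-\tau X},\qquad T_k=\sum_jG_j^k,\qquad S=1-\tau T_2 .$$

Put $U=\sum_j|G_j|^4$. We have $\sum_j|G_j|^2=y/\Gamma$, and hence $U\le y/\Gamma^3$. As in (3), $\operatorname{Re}S=\Gamma^{-1}+2\tau\Gamma^2U$. In particular $S\ne0$, so $X$ is a smooth function of $\tau\ge0$ and of the eigenvalues. Moreover
$$\frac U{|S|^2}\le\frac U{\Gamma^{-2}+4\tau\Gamma U}\le\frac y{\Gamma(1+4\tau y)}\le\frac y{\Gamma^2}. \tag{A1}$$

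Implicit differentiation gives $\partial_\tau X=XT_2/S$ and $\partial_{\lambda_j}X=-G_j^2/S$. From these,
$$\sum_j\partial_{\lambda_j}^2X=\frac{2T_3}S+\frac{4\tau T_5}{S^2}+\frac{2\tau^2T_3T_4}{S^3},\qquad\sum_{j\ne l}\frac{\partial_{\lambda_j}X}{\lambda_j-\lambda_l}=\frac{XT_2-T_3}S .$$
Itô's formula therefore reads
$$dX=-\frac{\sqrt2}S\sum_jG_j^2\,dB_j+\Big(\frac{T_3}S+\frac{4\tau T_5}{S^2}+\frac{2\tau^2T_3T_4}{S^3}\Big)ds .$$

Use $|T_3|\le(yU/\Gamma)^{1/2}$, $|T_4|\le U$, $|T_5|\le U/\Gamma$, $\tau y\le\Gamma$, and (A1). They show that the modulus of the drift and the rate $2U/|S|^2$ of the quadratic variation are both at most $6a_s$, where
$$a_s=(1+y)(1+\tau y)^{-3/2}.$$

Let $y_0=\operatorname{Im}X_0\ge1$. Let $\vartheta$ be the first time at which $|X_s-X_0|=y_0/2$, with $\vartheta=t$ if there is none. Before $\vartheta$ we have $a_s\le Cy_0(1+\tau y_0)^{-3/2}$. Thus
$$\int_0^{s\wedge\vartheta}a_r\,dr\le C\big(1+(t-s)y_0\big)^{-1/2}.$$
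For $0<u\le ty_0$, apply the Burkholder–Davis–Gundy and Markov inequalities to $X_{s\wedge\vartheta}-X_0$ at $s=t-u/y_0$. This gives
$$\mathbb P\big(y_0(t-\vartheta)\ge u\big)\le C_p(1+u)^{-p/4}.$$
Hence $\|y_0(t-\vartheta)\|_p\le C_p$ for every $p$.

Put $s_1=\max(t-1/y_0,0)$. For $s<s_1$ we always have $a_s\le1+1/\tau\le2y_0$. It follows that
$$\int_0^{s_1}a_s\,ds\le C+2y_0(t-\vartheta),$$
and so $\|X_{s_1}-X_0\|_p\le C_p$.

The remaining interval $[s_1,t]$ has length at most $1/y_0$. On it we have $a_s\le2y_0(1+|X_s-X_0|)$. The Burkholder–Davis–Gundy and Gronwall inequalities now give $\|X_t-X_0\|_p\le C_p$, as required.

**The remaining case.** Let $z=x+i\eta$ with $\eta\operatorname{Im}m_t(z)<1$. If $N=1$, both $|g_t(z)|$ and $|m_t(z)|$ are at most $1/\eta$. So let $N\ge2$.

For the Stieltjes transform $h$ of a positive measure, $u\operatorname{Im}h(x+iu)$ increases with $u$ to the total mass. Hence there is $\eta_*>\eta$ such that $z_*=x+i\eta_*$ satisfies $\eta_*\operatorname{Im}m_t(z_*)=1$. Since $|h'(x+iu)|\le\operatorname{Im}h(x+iu)/u$, the same monotonicity gives
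$$|h(z)-h(z_*)|\le\eta_*\operatorname{Im}h(z_*)/\eta .$$
Apply this to $h=g_t$ and to $h=m_t$, and use the first case at $z_*$. ∎

## Appendix B

We prove Proposition 6. Let $I_0=\{-R,\dots,R\}$. For any set $J$ with $I_0\subset J\subset I$, put
$$H^J=\operatorname{diag}(\alpha_j)_{j\in J}+W_L,\qquad\Phi_J=\sum_{j\in J\setminus I_0}\frac1{\alpha_j},\qquad\Lambda^J(z)=\operatorname{Tr}\log(H^J-z).$$
Let $\omega^J$ and $m^J$ be the corresponding deterministic functions at time $L$.

The proof of (10) applies equally to $J$ and $\Phi_J$. By Rouché's theorem on the circle $|w-i\pi L|=2L$, for $|\zeta|\le L$ and $\operatorname{Im}\zeta\ge0$ we get
$$\omega^J(\zeta-L\Phi_J)=i\pi L+\zeta+O(D),\qquad\operatorname{Im}m^J(\zeta-L\Phi_J)=\pi+O(D/L). \tag{B1}$$

**Deleting the distant levels.** Let $\eta=D^{-2}$ and $|x|\le2L/3$. Define
$$z_J=x-L\Phi_J+i\eta,\qquad Y_J(x)=\mathcal P\Lambda^J(z_J)-\#\{j\in J:j<-R\}.$$
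Let $F$ be smooth and nondecreasing, equal to $0$ on $(-\infty,R]$ and to $1$ on $[R+1,\infty)$, with $|F'|+|F''|\le C$. Let $J^+=J\cup\{j\}$ with $j\in I\setminus J$, and put $u=\alpha_j$. We claim that
$$|\mathbb EF(Y_{J^+})-\mathbb EF(Y_J)|\le\frac{CL^2}{\eta^2u^2}. \tag{B2}$$

Write $z=z_{J^+}=z_J-L/u$, and let $g$ be the trace of the resolvent of $H^J$. We expand both variables around
$$Y=\mathcal P\Lambda^J(z)-\#\{l\in J:l<-R\}.$$
By (B1) and Proposition 2, we have $\|\operatorname{Im}g\|_4\le C/\eta$ at each point of the segment $[z,z_J]$. Also $|\mathcal Pg|\le\operatorname{Im}g$ and $|\mathcal Pg'|\le\operatorname{Im}g/\eta$. Taylor's formula along the segment gives
$$Y_J=Y-\frac Lu\,\mathcal Pg(z)+\varrho_1,\qquad\mathbb E|\varrho_1|\le\frac{CL^2}{\eta^2u^2}. \tag{B3}$$

We realize $H^{J^+}$ by bordering $H^J$ with a column $\mathbf r$ and a diagonal entry $u+r_0$. The new Gaussian variables are independent of $H^J$. By the Schur complement formula,
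$$\Lambda^{J^+}(z)=\Lambda^J(z)+\log(u-h(z)),\qquad h(z)=z-r_0+\mathbf r^{T}(H^J-z)^{-1}\mathbf r .$$
The branches agree because both sides are analytic in $\mathbb H$ and their difference vanishes at $i\infty$. Furthermore
$$\log(u-h)=\log|u|-i\pi\mathbf 1_{u<0}+\log(1-h/u).$$
Since $u<0$ exactly when $j<-R$, we obtain $Y_{J^+}=Y+\mathcal P\log(1-h/u)$.

We have $\eta|h'|\le\operatorname{Im}h\le\min(|h|,|u-h|)$. It follows that
$$\mathcal P\log(1-h/u)=-\mathcal Ph/u+O(|h|^2/u^2).$$
For $|h|\le|u|/2$ this is Taylor's formula. For $|h|>|u|/2$ it holds because the left side is bounded by $2$ and $|\mathcal Ph|\le|h|$.

The conditional mean of $h(z)$ given $H^J$ is
$$z+Lg(z)=\omega^J(z)+L\big(g(z)-m^J(z)\big).$$
The fluctuation of $h$ around this mean has conditional $L^4$ norm at most $C\sqrt L+CL(\operatorname{Im}g/\eta)^{1/2}$. By (B1) and Proposition 2 we conclude that $\|h(z)\|_4\le CL/\eta$. Thus
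$$Y_{J^+}=Y-\frac1u\,\mathcal Ph(z)+\varrho_2,\qquad\mathbb E|\varrho_2|\le\frac{CL^2}{\eta^2u^2}. \tag{B4}$$

The linear terms in (B3) and (B4) have $L^2$ norm at most $CL/(\eta|u|)$. They have the same conditional mean given $H^J$, because $\mathcal Pz=0$. A second-order expansion of $F$ at $Y$ proves (B2).

Summing (B2) over the distant levels and using regularity gives
$$|\mathbb EF(Y_I(x))-\mathbb EF(Y_{I_0}(x))|\le\frac{CL^2}{\eta^2R}\le\frac CD .$$
For $J=I$ or $J=I_0$, let $\lambda_0^J$ be the eigenvalue of $H^J$ with label $0$. Inequality (6) with $\varepsilon=1/D$ gives
$$\mathbb P\Big(\lambda_0^J+L\Phi_J<x-\frac1D\Big)-\frac CD\ \le\ \mathbb EF(Y_J(x))\ \le\ \mathbb P\Big(\lambda_0^J+L\Phi_J<x+\frac1D\Big)+\frac CD .$$
Apply the last two displays at $x\pm1/D$. For $|x|\le L/2$ we obtain
$$\mathbb P\Big(\lambda_0^{I_0}<x-\frac2D\Big)-\frac CD\ \le\ \mathbb P(\lambda_0+L\Phi<x)\ \le\ \mathbb P\Big(\lambda_0^{I_0}<x+\frac2D\Big)+\frac CD .$$
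It remains to construct a coupling in which
$$\mathbb P\big(|\lambda_0^{I_0}-\xi-Q|>2/D\big)\le C/D. \tag{B5}$$

**Comparison with equally spaced levels.** From now on all labels lie in $I_0$. Let $\lambda(s)$ and $\lambda'(s)$ solve (1) with the same Brownian motions, starting from $\lambda_j(0)=j$ and $\lambda'_j(0)=\alpha_j$. We may take $\xi=\lambda_0(L)$ and $\lambda_0^{I_0}=\lambda_0'(L)$. The symbols $g_s$, $m_s$, $K_s$ and $\bar K_s$ now refer to $\lambda$. Its initial family is regular, so (B1) applies to it.

Put $\ell=D^7$. By symmetry $\bar K_L(0)=R+\frac12$. By (B1) and (4) we have $\bar K_L(\ell)\ge R+\ell/2$ and $n_L(\ell)\le CL$. Since $\xi>\ell$ implies $K_L(\ell)\le R$, Corollary 4 and symmetry give
$$\mathbb P(|\xi|>\ell)\le C/D. \tag{B6}$$

Again by symmetry, $m_L(i\ell)=iy$ is purely imaginary, and $y=\pi+O(D/L)$. Let $\Gamma_s=\ell+(L-s)y$, so that $m_s(i\Gamma_s)=iy$. Put
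$$G_j=\frac1{\lambda_j-i\Gamma_s},\qquad P_j=\operatorname{Im}G_j=\Gamma_s|G_j|^2,\qquad\Delta=g_s(i\Gamma_s)-iy .$$
Proposition 2 gives $\|\Delta\|_p\le C_p/\Gamma_s$. Define
$$\tilde Q=\frac1y\sum_j(\alpha_j-j)P_j(0),\qquad\delta_j=\lambda_j'-\lambda_j-\tilde Q,\qquad f_r=\sum_j\delta_j^{\,r}P_j\quad(r=0,1,2).$$
Since $\sum_jP_j(0)=y$, we have $f_1(0)=0$ and $|\tilde Q|\le D$. Since $\Gamma_0=\pi L+O(\ell)$, we also have $|\tilde Q-Q|\le CD\ell/L\le1/D$.

Write $d_{jk}=\lambda_j-\lambda_k$ and $d'_{jk}=\lambda'_j-\lambda'_k$. Subtracting the two copies of (1) gives
$$\dot\delta_j=\sum_{k\ne j}c_{jk}(\delta_k-\delta_j),\qquad c_{jk}=\frac1{d_{jk}d'_{jk}}>0 .$$
By the maximum principle, $|\delta_j|\le2D$ at all times.

For any adapted, continuously differentiable family $\phi_j(s)$, Itô's formula and the identity $G_k-G_j=d_{jk}G_jG_k$ give
$$d\sum_j\phi_jG_j=\sum_j\phi_j\big[-\sqrt2\,G_j^2\,dB_j+(G_j^3+\Delta G_j^2)\,ds\big]+\sum_jG_j\Big[\dot\phi_j-\sum_{k\ne j}\frac{\phi_k-\phi_j}{d_{jk}^2}\Big]ds. \tag{B7}$$
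We take $\phi_j=\delta_j^{\,r}$ with $r=1,2$, and pass to imaginary parts.

Let $e_r(s)$ be the integral over $[0,s]$ of the imaginary part of the first sum in (B7). We have $\sum_j|G_j|^2=f_0/\Gamma_s$, $|G_j|\le1/\Gamma_s$ and $\|f_0\|_4\le C$. Also $\int_0^L\Gamma_s^{-2}ds\le1/\ell$ and $\int_0^L\Gamma_s^{-3}ds\le1/\ell^2$. Hence
$$\|e_r(s)\|_2\le CD^r/\ell .$$

For the second sum in (B7), use $c_{jk}-d_{jk}^{-2}=-c_{jk}(\delta_j-\delta_k)/d_{jk}$ and symmetrize in $j,k$. Set
$$\mathcal E=\sum_{j<k}(P_j+P_k)\,c_{jk}(\delta_j-\delta_k)^2 .$$
The imaginary part of that sum equals
$$\sum_{j<k}\frac{P_j-P_k}{d_{jk}}\,c_{jk}(\delta_j-\delta_k)^2\qquad\text{for }r=1,$$
$$-\mathcal E+\sum_{j<k}\frac{P_j-P_k}{d_{jk}}\,c_{jk}(\delta_j-\delta_k)^2(\delta_j+\delta_k)\qquad\text{for }r=2.$$
Now $|P_j-P_k|/|d_{jk}|\le|G_jG_k|\le(P_j+P_k)/2\Gamma_s$. So the first expression is at most $\mathcal E/2\ell$ in modulus. As $\ell\ge4D$, the second is at most $-\mathcal E/2$.

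Since $f_2\ge0$, it follows that $\frac12\int_0^L\mathcal E\,ds\le f_2(0)+e_2(L)$. The right side has $L^2$ norm at most $CD^2$. Inserting this in the equation for $f_1$ gives
$$\|f_1(s)\|_2\le CD^2/\ell\qquad(0\le s\le L). \tag{B8}$$

We next bound $\mathcal E$ from below. Put $a_j=|G_j|^{-1}\ge\ell$. Then $|d_{jk}|\le a_j+a_k$, and
$$|d'_{jk}|\le a_j+a_k+4D\le\tfrac32(a_j+a_k).$$
Hence $c_{jk}^{-1}\le3(a_j^2+a_k^2)$, which means that $(P_j+P_k)c_{jk}\ge P_jP_k/3\Gamma_s$. This yields the Poincaré inequality
$$\mathcal E\ge\frac{f_0f_2-f_1^2}{3\Gamma_s}.$$

Take expectations in (B7) with $r=2$, and use $f_0\ge y-|\Delta|$. For almost every $s$,
$$\Gamma_s\frac d{ds}\mathbb Ef_2\le\mathbb E\Big[f_2\Big(-\frac y6+\frac76|\Delta|+\frac1\ell\Big)\Big]+\frac16\,\mathbb Ef_1^2 .$$
For large $D$ we have $\frac76|\Delta|+1/\ell\le y/24+C|\Delta|^2$. Moreover $\mathbb E[f_2|\Delta|^2]\le4D^2\,\mathbb E[f_0|\Delta|^2]\le CD^2/\ell^2$. Together with (B8), this gives
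$$\Gamma_s\frac d{ds}\mathbb Ef_2\le-\frac y8\,\mathbb Ef_2+\frac{CD^4}{\ell^2}.$$
As $\dot\Gamma_s=-y$, the integrating factor is $\Gamma_s^{-1/8}$. Since $\ell/L=D^{-113}\le\ell^{-16}$, we obtain
$$\mathbb Ef_2(L)\le CD^2\Big(\frac\ell L\Big)^{1/8}+\frac{CD^4}{\ell^2}\le\frac{CD^4}{\ell^2}.$$

On the event $|\xi|\le\ell$ we have $P_0(L)\ge1/2\ell$. Therefore
$$\mathbb E\big[\delta_0(L)^2\,\mathbf 1_{|\xi|\le\ell}\big]\le2\ell\,\mathbb Ef_2(L)\le CD^{-3}.$$
Chebyshev's inequality and (B6) give $\mathbb P(|\delta_0(L)|>1/D)\le C/D$. Since $|\tilde Q-Q|\le1/D$, this proves (B5), and with it Proposition 6. ∎
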